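# SPARSE EVALUATION OF BAND-LIMITED FUNCTIONS FROM LATTICES AND SPHERICAL PRODUCT GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound of sharp order is proved for the number of values on an equiangular or Gauss–Legendre grid that are needed to evaluate a spherical polynomial of degree $N$ with relative error $\varepsilon$. The oversampling is fixed, $N$ is large, and $4\le\ln(1/\varepsilon)\le\sqrt{N/\ln N}$. At every point of the equatorial belt outside a set whose measure tends to zero with $\varepsilon$, any deterministic algorithm must read at least $c\ln^2(1/\varepsilon)$ values, however it selects them. Thus the truncated needlet sums of Ivanov and Petrushev have optimal length up to a constant factor. The bound is derived from a theorem in $\mathbb R^n$: for almost every $x$ and any fixed bandwidth, any $t$ points of $\mathbb Z^n$ are zeros of a band-limited function that is bounded by $1$ and is at least $\exp(-Ct^{1/n})$ at $x$.

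## 1. Introduction

This article concerns the cost of evaluating a spherical polynomial that is stored through its values on a grid $\mathcal X\subset\mathbb S^2$. Writing $\Pi_N$ for the real spherical polynomials of degree at most $N$, we study the following

**Problem 1.** Given $x\in\mathbb S^2$ and $\varepsilon>0$, find the least size of a set $T\subset\mathcal X$ for which there are real weights $a_\xi$ with
$$\Big|f(x)-\sum_{\xi\in T}a_\xi f(\xi)\Big|\le\varepsilon\|f\|_\infty\qquad\forall f\in\Pi_N.\tag{1.1}$$

Ivanov and Petrushev [6, 7] represent $f$ by its values on a product grid with $O(N^2)$ nodes. They obtain (1.1) by truncating a needlet kernel to a cap of radius about $N^{-1}\ln(1/\varepsilon)$, which leaves $O(\ln^2(1/\varepsilon))$ terms. These formulas make up the "matrices of influence" of the irregular sampling algorithm in [6]. The $O(N^2\ln^2(1/\varepsilon))$ nonzero entries of those matrices are its main expense: they occupy 33 GB for $N=1000$ and $\varepsilon=10^{-7}$.

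Nothing forces $T$ to fill a cap. If $x$ lies on a parallel of the grid, then $O(\ln(1/\varepsilon))$ nodes of that parallel suffice. One might hope for a similar saving at other points by using strips, curves, hyperbolic crosses, or sets found by sparse optimization. We show that there is none:

*On each of the three product grids of [6], with fixed oversampling and large $N$, formula (1.1) requires $|T|\ge c\ln^2(1/\varepsilon)$ at all points of the equatorial belt outside a set of measure $O\big(\exp(-\sqrt{\ln(1/\varepsilon)})\big)$.*

This is Theorem 4.1. For $4\le\ln(1/\varepsilon)\le\sqrt{N/\ln N}$ the weights are arbitrary, and the bound extends to all deterministic adaptive algorithms. In the wider range $4\le\ln(1/\varepsilon)\le c_0N$ we assume $\sum|a_\xi|\le e^{c_0N}$. The belt is the region in which [6] uses $\mathcal X$; near the poles a rotated grid takes over.

We reduce Problem 1 to a question about the integer lattice.

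**Problem 2.** A function on $\mathbb R^n$ of fixed bandwidth is bounded by $1$ and must vanish at $t$ prescribed points of $\mathbb Z^n$. How large can its value at $x$ be made, whatever these points are?

Theorem 2.1 gives $\exp(-Ct^{1/n})$ under a weak Diophantine condition on $x$. The exponent $1/n$ is best possible. Some arithmetic is unavoidable here, since the statement fails for $n\ge2$ and small bandwidth when $x$ lies on a coordinate line of the lattice.

The closest earlier lower bounds concern a prescribed window of consecutive samples on the line. They are due to Micchelli, Xu and Zhang [9], and the exact rate was recently found by Huang and Zhang [5]. Inequalities of Turán type [11, 3] allow arbitrary sets $T$, but for general $T$ their exponent is at least linear in $|T|$. An estimate with such an exponent gives no more than $|T|\ge c\ln(1/\varepsilon)$. We know of no earlier bound that is superlinear in $\ln(1/\varepsilon)$ for freely chosen $T$. Formulas with $O(\ln^n(1/\varepsilon))$ terms are classical and underlie the nonuniform FFT [2].

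Several of our tools are borrowed. Powers of $\sin u/u$ are standard multipliers in sampling theory [8]. Playing the integrality of a determinant against its size, and sorting points by residue classes, are ideas from the determinant method [1, 4]. Singular values are used to extract a large well conditioned subspace in [12]. We also use Schnirelmann's estimate for sums of two primes.

The lattice problem is treated in §2, where the result is also transferred to polynomials on curved grids of any dimension. In §3 we collect the facts needed about spherical grids. Problem 1 is treated in §4 and the matrices of influence in §5.

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $|z|$ and $|z|_2$ for the maximum norm and the Euclidean norm of a vector, $|T|$ for the cardinality of a set, and $\langle u\rangle$ for the distance from $u\in\mathbb R$ to $\mathbb Z$. We abbreviate $R:=\ln(1/\varepsilon)$.

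## 2. Sparse evaluation of band-limited functions from a lattice

In §§2.1–2.3 the constants depend only on $n$.

### 2.1. The setting

For $\kappa\ge0$ let $B_\kappa=B_\kappa(\mathbb R^n)$ be the space of bounded continuous real functions with spectrum in $[-\kappa,\kappa]^n$. Each $f\in B_\kappa$ is entire and satisfies
$$|f(z)|\le\|f\|_\infty\exp\Big(\kappa\sum_i|\operatorname{Im}z_i|\Big).\tag{2.1}$$
For $x\in\mathbb R^n$ and a finite set $T\subset\mathbb R^n$ put
$$\Delta_\kappa(x,T):=\sup\{|f(x)|:f\in B_\kappa,\ \|f\|_\infty\le1,\ f|_T=0\},\qquad E_\kappa(x,T):=-\ln\Delta_\kappa(x,T).$$
By the Hahn–Banach theorem, $\Delta_\kappa$ is the error of the best formula with nodes in $T$:
$$\Delta_\kappa(x,T)=\min_{(a_y)}\ \sup_{f\in B_\kappa,\ \|f\|_\infty\le1}\Big|f(x)-\sum_{y\in T}a_yf(y)\Big|.\tag{2.2}$$
The quantity $E_\kappa(x,T)\in[0,\infty]$ is nonincreasing in $\kappa$ and vanishes for $T=\emptyset$. Multiplying two functions shows that
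$$E_{\kappa+\kappa'}(x,T\cup T')\le E_\kappa(x,T)+E_{\kappa'}(x,T').\tag{2.3}$$

The position of $x$ relative to the lattice enters through
$$D(x):=\sup_{k\in\mathbb Z^n\setminus\{0\}}\frac1{|k|}\ln\frac1{\langle k\cdot x\rangle},\qquad\omega_x(t):=t^{1/n}+D(x)\,t^{1/(2n)}.$$
The function $D$ is $\mathbb Z^n$-periodic. It is finite almost everywhere, because
$$\operatorname{meas}\{x\in[0,1]^n:D(x)>s\}\le\sum_{k\ne0}2e^{-s|k|}\le Ce^{-s},\qquad s\ge1.\tag{2.4}$$

Finally, $S(u):=\sin u/u$. Thus $S\in B_1(\mathbb R)$, $S(0)=1$, and $|S(u)|\le\min\{1,1/|u|\}$.

### 2.2. Three lemmas

The first lemma settles the case $n=1$.

**Lemma 2.1.** *If $x\in\mathbb R\setminus\mathbb Z$, $T\subset\mathbb Z$, $|T|=t\ge1$, and $0<\kappa\le1$, then*
$$E_\kappa(x,T)\le t\ln(5e/\kappa)+\ln(1/\langle x\rangle).$$

*Proof.* List the points $y_1,\dots,y_t$ of $T$ by increasing distance from $x$. Then $|x-y_1|\ge\langle x\rangle$, and $|x-y_j|\ge j/4$ for $j\ge2$. The function
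$$f(z):=\prod_{j=1}^t\Big[\frac{z-y_j}{x-y_j}\,S\Big(\frac{\kappa(z-x)}t\Big)\Big]$$
belongs to $B_\kappa$, vanishes on $T$, and equals $1$ at $x$. Its $j$th factor is bounded by $1+t/(\kappa|x-y_j|)$. Hence
$$\|f\|_\infty\le\frac1{\langle x\rangle}\prod_{j=1}^t\frac{5t}{\kappa j}\le\frac1{\langle x\rangle}\Big(\frac{5e}\kappa\Big)^t.\qquad\square$$

Next we show that a set with few points on lines of short direction is almost injective modulo some prime. Put $\mathcal V(V):=\{v\in\mathbb Z^n:0<|v|\le V\}$.

**Lemma 2.2.** *Let $1\le V\le H$ and $\ell>0$. Suppose that $T\subset\mathbb Z^n$ has diameter at most $2H$ in the maximum norm, and that each line with direction in $\mathcal V(V)$ contains at most $\ell$ points of $T$. Then there is a prime $p\in(2H/V,4H/V]$ such that $T$ meets at least*
$$\big(1-CV^n(\ell V/H)^{1/4}\big)|T|$$
*classes of $\mathbb Z^n/p\mathbb Z^n$.*

*Proof.* Let $k:=2H/V\ge2$ and let $\mathcal P$ be the set of primes in $(k,2k]$. We use the estimates of Chebyshev and Schnirelmann (see [10, Chapters 6 and 7]):
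$$|\mathcal P|\ge\frac{ck}{\ln k},\qquad\big|\{(p_1,\dots,p_4)\in\mathcal P^4:p_1+p_2=p_3+p_4\}\big|\le\frac{Ck^3}{\ln^4k}.$$
For finite $A\subset\mathbb Z$ write $\widehat A(\theta):=\sum_{j\in A}e^{2\pi ij\theta}$, $\theta\in[0,1]$. The two estimates give $\|\widehat{\mathcal P}\|_4\le C|\mathcal P|k^{-1/4}$. Also
$$\|\widehat A\|_{8/3}^{8/3}\le\|\widehat A\|_\infty^{2/3}\|\widehat A\|_2^2=|A|^{5/3}.$$
If $|A|\le\ell$, Hölder's inequality therefore yields
$$\frac1{|\mathcal P|}\sum_{p\in\mathcal P}|A\cap(A+p)|\le\frac{\|\widehat A\|_{8/3}^2\|\widehat{\mathcal P}\|_4}{|\mathcal P|}\le C|A|(\ell/k)^{1/4}.\tag{2.5}$$

If distinct points $y,y'\in T$ are congruent modulo $p\in\mathcal P$, then $y-y'=pv$ with $v\in\mathcal V(V)$. For fixed $v$, split $T$ according to the cosets of $\mathbb Zv$. Each part lies on a line and may be identified with a set of at most $\ell$ integers. Sum (2.5) over these parts and then over $v$. The number of congruent pairs, averaged over $p$, is then at most $CV^n(\ell/k)^{1/4}|T|$. The lemma follows, since the number of classes met is at least $|T|$ minus the number of congruent pairs. $\square$

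The main step says that half of the nodes of such a set are nearly useless. Fix $x\in[0,1]^n$ and consider the shells
$$\mathcal S_H:=\{y\in\mathbb Z^n:H/2<|y-x|\le H\}.$$

**Lemma 2.3.** *Let $p\le H$ be a prime, and suppose that $T\subset\mathcal S_H$ meets at least $0.9|T|$ classes of $\mathbb Z^n/p\mathbb Z^n$. Then for each $\kappa\ge0$ there is $G\subset T$ with $|G|\le|T|/2$ and*
$$E_{\kappa+\kappa'}(x,T)\le E_\kappa(x,G)+\frac1H,\qquad\kappa':=C\,\frac pH\ln\frac{9H}p.$$

*Proof.* We may assume $s:=|T|\ge1$. Put
$$Q:=(9H/p)^{np},\qquad W(z):=\prod_{i=1}^nS\Big(\frac{z_i-x_i}H\Big)\in B_{1/H}.$$
Since $(9H/p)^p$ increases for $1\le p\le H$, we have $Q\ge(9H)^n\ge\max\{s,H\}$. Also $Q\ge9^{np}\ge p^n$. Furthermore, $W(x)=\|W\|_\infty=1$ and
$$e^{-n}\le S(1)^n\le W(y)\le S(1/2)<0.96,\qquad y\in\mathcal S_H.\tag{2.6}$$

*Step 1: Interpolation on a large subspace.* For $\alpha\in\{0,\dots,p-1\}^n$ let $\binom z\alpha:=\prod_i\binom{z_i}{\alpha_i}$. If $z=x+H\zeta$, then $|z_i|+p\le3H\max\{1,|\zeta_i|\}$. Moreover $(3H)^j/j!\le(3H)^p/p!\le(9H/p)^p$ for $j\le p$. Hence $|\binom z\alpha|\le Q\prod_i\max\{1,|\zeta_i|\}^p$, and so
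$$\Big|\binom y\alpha\Big|\le Q\quad(y\in T),\qquad\Big\|\binom{\cdot}{\alpha}W^p\Big\|_\infty\le Q.\tag{2.7}$$

Consider the integer matrix $\Gamma:=\big(\binom y\alpha\big)$, with rows indexed by $y\in T$. The numbers $\alpha_i!$ are invertible modulo $p$, so a row modulo $p$ depends only on the class of $y$. The corresponding matrix with $y$ running through $\{0,\dots,p-1\}^n$ is a tensor product of unitriangular matrices. Therefore the rank of $\Gamma$ modulo $p$ equals the number $r\ge0.9s$ of classes met by $T$.

Thus $\Gamma$ has a nonzero integer minor of order $r$, and its singular values $\sigma_1\ge\sigma_2\ge\cdots$ satisfy $\sigma_1\cdots\sigma_r\ge1$. By (2.7), $\sigma_1\le Q\sqrt{sp^n}\le Q^2$. For $j:=\lceil0.8s\rceil\le r$ we obtain
$$1\le Q^{2(j-1)}\sigma_j^{\,r-j+1}.$$
Here $j-1<0.8s$ and $r-j+1>0.1s$, so $\sigma_j\ge Q^{-16}$.

Let $U\subset\mathbb R^T$ be the span of the first $j$ left singular vectors; then $\dim U\ge0.8s$. Every $w\in U$ with $|w|_2=1$ is the image under $\Gamma$ of a vector of Euclidean norm at most $Q^{16}$, hence of $\ell^1$-norm at most $Q^{17}$. By (2.7) there is a polynomial $P$ with
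$$P|_T=w,\qquad PW^p\in B_{p/H},\qquad\|PW^p\|_\infty\le Q^{18}.\tag{2.8}$$

*Step 2: Most optimal weights are small.* Since $\ln Q\ge2p$, we can choose an integer $m$ with
$$2p+1\le m\le C\ln Q,\qquad50\,Q^{38}(0.96)^m\le1/Q.$$
Set $\Delta:=\Delta_{\kappa+m/H}(x,T)$, and let $a_y$ be weights attaining this value in (2.2). For $w$ and $P$ as in (2.8), the function $(PW^p)^2(1-W)$ lies in $B_{m/H}$, vanishes at $x$, and has norm at most $2Q^{36}$. Consequently
$$\Big|\sum_{y\in T}a_yW(y)^{2p}\big(1-W(y)\big)w_y^2\Big|\le2Q^{36}\Delta.\tag{2.9}$$
By (2.6), $W^{2p}(1-W)\ge1/(25Q)$ on $T$. Let
$$G_\pm:=\{y\in T:\pm a_y>50\,Q^{37}\Delta\}.$$
If one of these two sets had more than $0.2s$ elements, some unit vector of $U$ would be supported in it, contrary to (2.9). Hence $G:=G_+\cup G_-$ has at most $0.4s$ elements.

*Step 3: Removal of the small weights.* Let $f\in B_\kappa$ vanish on $G$, with $\|f\|_\infty\le1$. Applying the optimal formula to $fW^m$ and using (2.6), we get
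$$|f(x)|\le\Delta+\sum_{y\in T\setminus G}|a_y|W(y)^m\le\Delta\big(1+50\,Q^{38}(0.96)^m\big)\le\Delta(1+1/H).$$
Thus $\Delta_\kappa(x,G)\le e^{1/H}\Delta_{\kappa+m/H}(x,T)$. Since $m/H\le\kappa'$, the lemma follows. $\square$

### 2.3. The lower bound on the lattice

We can now answer Problem 2.

**Theorem 2.1.** *For each $n\ge1$ there are constants $A_n,C_n$ with the following property. If $0<\kappa\le1$, $x\in\mathbb R^n$, $D(x)<\infty$, and $T\subset\mathbb Z^n$ is finite, then*
$$\Delta_\kappa(x,T)\ge\exp\Big(-C_n\kappa^{-A_n}\big(|T|^{1/n}+D(x)|T|^{1/(2n)}\big)\Big).\tag{2.10}$$

*Proof.* We use induction on $n$, starting from Lemma 2.1. Let $n\ge2$. After an integer translation, $x\in[0,1]^n$. Put
$$\nu:=(n+2)A_{n-1}+5n+3,\qquad\gamma:=\frac1{(2n-2)(\nu+1)},$$
and, for real $s>0$,
$$F_H(\kappa,s):=\max\{E_\kappa(x,T):T\subset\mathcal S_H,\ |T|\le s\}.$$
We claim that there is $u_0=u_0(n)\ge1$ such that
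$$F_H(\kappa+u^{-\gamma/2},s)\le F_H(\kappa,s/2)+u^{-\gamma/2}\omega_x(s)\tag{2.11}$$
whenever $\kappa\ge0$, $s\ge1$, and $u:=Hs^{-1/n}\ge u_0$.

To prove this, let $T\subset\mathcal S_H$ with $|T|\le s$, and set
$$V:=u^\gamma\le H,\qquad\ell:=HV^{-4n-2}.$$
For $v\in\mathcal V(V)$ let $T_v$ consist of the points of $T$ that lie on a line of direction $v$ containing more than $\ell$ points of $T$. Let $T_0:=T\setminus\bigcup_vT_v$.

*The sets $T_v$.* Choose $j$ with $v_j\ne0$ and define $J_v:\mathbb R^n\to\mathbb R^{n-1}$ by $J_vz:=(v_jz_i-v_iz_j)_{i\ne j}$. This map takes $\mathbb Z^n$ into $\mathbb Z^{n-1}$ and is constant on lines of direction $v$. Therefore
$$|J_vT_v|\le s/\ell=V^{4n+2}u^{-1}s^{(n-1)/n}.$$
The transpose of $J_v$ is injective and has norm at most $nV$ for the maximum norms. It follows that $D(J_vx)\le nVD(x)$, and that $g\circ J_v\in B_{nV\eta}(\mathbb R^n)$ for $g\in B_\eta(\mathbb R^{n-1})$. The induction hypothesis with $\eta:=V^{-n-2}$ gives
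$$E_{nV\eta}(x,T_v)\le E_\eta(J_vx,J_vT_v)\le CV^{(n+2)A_{n-1}+4n+3}\,u^{-1/(2n-2)}\,\omega_x(s).$$
There are at most $(3V)^n$ vectors $v$, and $u^{-1/(2n-2)}=V^{-\nu-1}$. By (2.3),
$$E_{C/V}\Big(x,\bigcup_vT_v\Big)\le CV^{-1}\omega_x(s).\tag{2.12}$$

*The set $T_0$.* Lemma 2.2 applies to $T_0$, and $V^n(\ell V/H)^{1/4}=V^{-1/4}$. If $u_0$ is large, we obtain a prime $p$ with $2H/V<p\le4H/V\le H$ such that $T_0$ meets at least $0.9|T_0|$ classes modulo $p$. Lemma 2.3 now yields
$$E_{\kappa+CV^{-1}\ln(5V)}(x,T_0)\le F_H(\kappa,s/2)+1/H.\tag{2.13}$$
Combine (2.12) and (2.13) by means of (2.3), noting that $1/H\le V^{-1}\omega_x(s)$. For large $u_0$ the added bandwidth is at most $V^{-1/2}$, and the added term is at most $V^{-1/2}\omega_x(s)$. This proves (2.11).

Let $t\ge1$. Apply (2.11) with $s=t,t/2,t/4,\dots$, and use that $F_H(0,s)=0$ for $s<1$. At each step $u$ is multiplied by $2^{1/n}$, so summing a geometric series gives
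$$F_H(C'u^{-\gamma/2},t)\le C'u^{-\gamma/2}\omega_x(t)\qquad\text{if }u=Ht^{-1/n}\ge u_0,\tag{2.14}$$
where $C'=C'(n)$.

Now let $T\subset\mathbb Z^n$ be arbitrary, with $|T|=t\ge1$, and let $0<\kappa\le1$. Take $u_1:=C\kappa^{-2/\gamma}$ with $C$ so large that
$$u_1\ge u_0,\qquad C'\sum_{j\ge1}(2^ju_1)^{-\gamma/2}\le\kappa/2.$$
Put $H_j:=2^ju_1t^{1/n}$ and $T':=\{y\in T:|y-x|\le H_0\}$. Finitely many of the shells $\mathcal S_{H_j}$, $j\ge1$, cover $T\setminus T'$. By (2.14) and (2.3),
$$E_{\kappa/2}(x,T\setminus T')\le\omega_x(t).$$
The first coordinate takes at most $3H_0$ values on $T'$. Lemma 2.1, applied in that coordinate, gives
$$E_{\kappa/2}(x,T')\le3u_1t^{1/n}\ln(10e/\kappa)+D(x).$$
One more use of (2.3) proves (2.10) with $A_n=1+2/\gamma$. $\square$

The theorem can also be read as a statement about sparse trigonometric approximation.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, for any complex numbers $a_y$,*
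$$\max_{|\xi|\le\kappa}\Big|e^{ix\cdot\xi}-\sum_{y\in T}a_ye^{iy\cdot\xi}\Big|\ge2^{-n/2}\exp\big(-C_n(2/\kappa)^{A_n}\omega_x(|T|)\big).$$

*Proof.* Let $f\in B_{\kappa/2}$ vanish on $T$, with $\|f\|_\infty\le1$. The function $g(z):=f(z)\prod_iS(\kappa(z_i-x_i)/2)$ satisfies $\|g\|_2^2\le(2\pi/\kappa)^n$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $g(z)=\int_{|\xi|\le\kappa}h(\xi)e^{iz\cdot\xi}d\xi$ with $\|h\|_1\le2^{n/2}$. Since $f(x)=g(x)-\sum_ya_yg(y)$, the maximum is at least $2^{-n/2}\Delta_{\kappa/2}(x,T)$. $\square$

**Remark 2.1.** The exponent $1/n$ cannot be lowered, either here or in (2.10). Indeed, the series $e^{ix\xi}=\sum_j\binom xj(e^{i\xi}-1)^j$ converges geometrically on $[-1,1]$. Tensor products of its partial sums achieve the error $O(\exp(-ct^{1/n}))$ with $t$ terms.

### 2.4. Polynomials on curved grids

Let $\mathcal M$ be a compact subset of the closed Euclidean unit ball of $\mathbb R^q$, and let $\mathcal X\subset\mathcal M$ be finite. In this subsection $\Pi_N$ consists of the restrictions to $\mathcal M$ of real polynomials of total degree at most $N$, and the norm in (1.1) is taken over $\mathcal M$.

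Fix $0<r\le1\le b$. For $x\in\mathcal M$ put $\Omega:=\{z\in\mathbb C^q:|z-x|\le r\}$. A *lattice chart* for $\mathcal X$ at $x$ is a map $\psi$ into $\mathbb C^n$, holomorphic near $\Omega$, such that
$$\psi(\Omega\cap\mathbb R^q)\subset\mathbb R^n,\qquad\psi(\Omega\cap\mathcal X)\subset\mathbb Z^n,\qquad|\psi|\le bN\ \text{ on }\Omega.$$

**Theorem 2.2.** *There are positive constants $c_0,c,N_0$, depending only on $n,q,r,b$, with the following property. Let $N\ge N_0$ and $4\le R\le c_0N$. Suppose that $\mathcal X$ has a lattice chart $\psi$ at $x$ with $D(\psi(x))\le\sqrt R$, and that (1.1) holds.*

*(a) If $\sum_{\xi\in T}|a_\xi|\le e^{c_0N}$, then $|T|\ge cR^n$.*

*(b) If $|\xi-\eta|_2\ge N^{-3}$ for all distinct $\xi,\eta\in T$, then $|T|\ge c\min\{R^n,N/\ln N\}$.*

*Proof.* Set $t:=|T|$ and
$$\beta:=\frac{r^2}{64\ln(4/r)},\qquad\kappa:=\frac\beta{4nb},\qquad c_0:=\frac\beta8.$$
By Theorem 2.1 there is $F\in B_\kappa$, vanishing on $\psi(T\cap\Omega)$, with $\|F\|_\infty\le1$ and
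$$F(\psi(x))\ge\tfrac12\exp\big(-C(t^{1/n}+\sqrt R\,t^{1/(2n)})\big).\tag{2.15}$$
Put $g:=F\circ\psi$. By (2.1), $|g|\le e^{\beta N/4}$ on $\Omega$. By Cauchy's inequality, the homogeneous term of degree $j$ in the Taylor series of $g$ at $x$ is bounded by $e^{\beta N/4}(|z-x|/r)^j$. Let $P$ be the Taylor polynomial of degree $\lfloor\beta N\rfloor$, and put
$$f:=PW\in\Pi_N,\qquad W(z):=\big(1-|z-x|_2^2/4\big)^{\lfloor N/4\rfloor}.$$
Then $f(x)=g(x)$, and $0\le W\le1$ on $\mathcal M$.

Let $z\in\mathcal M$. If $|z-x|\le r/2$, then
$$|g(z)|\le1,\qquad|P(z)-g(z)|\le2e^{\beta N/4}2^{-\beta N}.$$
If $|z-x|>r/2$, then, since $|z-x|\le2$,
$$|P(z)|\le2e^{\beta N/4}(2/r)^{\beta N},\qquad W(z)\le2e^{-r^2N/64}=2(r/4)^{\beta N}.$$
For large $N$ we have $4e^{\beta N/4}2^{-\beta N}\le e^{-2c_0N}$. As $g$ vanishes on $T\cap\Omega$, we conclude that
$$\|f\|_\infty\le2,\qquad\max_{\xi\in T}|f(\xi)|\le e^{-2c_0N}.$$

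In case (a), formula (1.1) gives $f(x)\le2\varepsilon+e^{-c_0N}\le3\varepsilon$. Comparing with (2.15), we find
$$C\big(t^{1/n}+\sqrt R\,t^{1/(2n)}\big)\ge R-\ln6\ge R/2.$$
Hence $t\ge cR^n$.

In case (b) we may assume $(2N^3)^t\le e^{c_0N}$, since otherwise $t\ge cN/\ln N$. In particular $t\le N$. For $\xi\in T$ apply (1.1) to the polynomial
$$\prod_{\eta\in T\setminus\{\xi\}}\frac{(z-\eta)\cdot(\xi-\eta)}{|\xi-\eta|_2^2},$$
whose norm is at most $(2N^3)^{t-1}$. This gives $|a_\xi|\le2(2N^3)^{t-1}$. Thus $\sum|a_\xi|\le(2N^3)^t\le e^{c_0N}$, and (a) applies. $\square$

## 3. Sparse evaluation on the sphere: Preparation

From now on $\mathcal M=\mathbb S^2$, with colatitude $\theta$, longitude $\lambda$, and normalized surface measure $\mu$. We fix $\tau>0$ and $b\ge1$, and constants may depend on these two numbers only.

### 3.1. The regular grids

The grids of [6, §3.1] consist of the points $(\theta_k,2\pi l/L)$, $0\le l<L$, where the colatitudes are of one of three types:

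1. $\theta_k=\pi k/K$ for $0\le k\le K$;
2. $\theta_k=\pi(k-\frac12)/K$ for $1\le k\le K$;
3. $\theta_1<\dots<\theta_K$ are the zeros of $P_K(\cos\theta)$ in $(0,\pi)$, where $P_K$ is the Legendre polynomial.

Put $M:=\lceil(2+\tau)N\rceil$. We call such a grid $\mathcal X$ *regular* if $N\le K\le bN$, $M\le L\le bN$, and there are weights $w_\xi\ge0$ with
$$\int_{\mathbb S^2}f\,d\mu=\sum_{\xi\in\mathcal X}w_\xi f(\xi)\qquad\forall f\in\Pi_{M-1}.\tag{3.1}$$
The reconstruction experiments in [6] use type 3 with $K=2N$, $L=4N$, $\tau=2$.

For type 3, Bruns' inequalities [13, §6.21] state that
$$\frac{(k-\frac12)\pi}{K+\frac12}<\theta_k<\frac{k\pi}{K+\frac12}.$$
So for all three types the gaps between consecutive colatitudes are comparable to $1/N$, and distinct nodes are at least $cN^{-2}$ apart. The equatorial belt is
$$\mathcal U:=\{x\in\mathbb S^2:\pi/4\le\theta\le3\pi/4\}.$$

### 3.2. Lattice charts

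The Gauss nodes are not equally spaced, but they become so after an analytic change of variable.

**Lemma 3.1.** *For each of the three types there is a function $\Theta$, holomorphic in the strip $0<\operatorname{Re}\theta<\pi$ and real on $(0,\pi)$, such that $\Theta(\theta_k)\in\pi\mathbb Z$ whenever $0<\theta_k<\pi$. On every compact subset of the strip, $\Theta(\theta)-K\theta$ is bounded uniformly in $K$.*

*Proof.* For types 1 and 2 take $K\theta$ and $K\theta+\pi/2$. For type 3 put
$$I_\pm(\theta):=\int_0^1s^K(1-s)^{-1/2}\big(1-se^{\pm2i\theta}\big)^{-1/2}ds,$$
with principal branches. Stieltjes' formula [13, §4.8] can be written as
$$P_K(\cos\theta)=\frac2\pi\operatorname{Im}\big(e^{i(K+1)\theta}I_+(\theta)\big),\qquad0<\theta<\pi.$$

For $\theta$ in the strip and $0\le s\le1$, the number $1-se^{\pm2i\theta}$ avoids $(-\infty,0]$. Hence $(1-se^{\pm2i\theta})^{-1/2}$ has positive real part. For $\theta$ in a compact set, this real part is bounded below and the modulus is bounded above, uniformly in $s$. It follows that $\operatorname{Re}I_\pm>0$, and that $|I_+/I_-|$ is bounded above and below on compact sets, uniformly in $K$. Define
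$$\Theta(\theta):=(K+1)\theta+\frac1{2i}\big(\log I_+(\theta)-\log I_-(\theta)\big).$$
This function obeys the required bound. For real $\theta$ we have $I_-=\overline{I_+}$, so $\Theta$ is real and $P_K(\cos\theta)=\frac2\pi|I_+(\theta)|\sin\Theta(\theta)$. $\square$

On $\mathcal U$ define $\Psi:=\big(\Theta(\theta)/\pi,\ L\lambda/(2\pi)\big)$, with $0\le\lambda<2\pi$. Our exceptional set is
$$\mathcal B_R:=\{x\in\mathcal U:D(\Psi(x))>\sqrt R\}.$$

**Lemma 3.2.** *Let $\mathcal X$ be regular and let $N$ be sufficiently large. At every $x\in\mathcal U$ there is a lattice chart with $n=2$, $r=1/10$, $|\psi|\le CN$, and $\psi(x)=\Psi(x)$. Moreover, $\mu(\mathcal B_R)\le Ce^{-\sqrt R}$ for $R\ge1$.*

*Proof.* Extend the spherical coordinates to the polydisc $|z-x|\le1/10$ by
$$\theta(z):=\arccos z_3,\qquad\lambda(z):=\lambda(x)+\arctan\frac{x_1z_2-x_2z_1}{x_1z_1+x_2z_2}.$$
Since $x_3^2\le1/2\le x_1^2+x_2^2$, we have $|z_3|\le0.81$, and the fraction has modulus at most $1/4$. Both functions are therefore holomorphic and uniformly bounded, and $\theta(z)$ stays in a fixed compact subset of the strip. By Lemma 3.1, the map $\psi(z):=\big(\Theta(\theta(z))/\pi,\ L\lambda(z)/(2\pi)\big)$ is the required chart.

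Cauchy's inequality gives $\Theta'=K+O(1)$ on $[\pi/4,3\pi/4]$. Thus $\Psi$ maps $\mathcal U$ injectively into a square of side $CN$, with Jacobian at least $cN^2$. The measure estimate follows from (2.4) and the periodicity of $D$. $\square$

### 3.3. Local formulas

The following upper bound has the order found in [6, 7]. We include a short proof, so that both bounds are available under the same assumptions.

**Proposition 3.1.** *Let $\mathcal X$ be regular, let $N$ be sufficiently large, and let $1\le R\le cN$. Then at every $x\in\mathcal U$ there is a formula (1.1) with $|T|\le CR^2$ and $\sum|a_\xi|\le2+8/\tau$.*

*Proof.* Put $m:=\lfloor(M-1-2N)/4\rfloor\ge\tau N/8$ and $\Lambda:=2+8/\tau$. Let $\delta:=(R+\ln(2\Lambda))/m$. For small $c$ and large $N$ we have $\delta\le\pi/8$. With $\mathcal T_m$ the Chebyshev polynomial, set
$$W(u):=\mathcal T_m\Big(\frac{2u+1-\cos\delta}{1+\cos\delta}\Big)\Big/\mathcal T_m\big(1+2\tan^2(\delta/2)\big).$$
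The denominator equals $\cosh(2m\operatorname{arsinh}\tan(\delta/2))\ge\cosh m\delta$. Hence $W(1)=1$, $|W|\le1$ on $[-1,1]$, and $|W|\le2e^{-m\delta}=\varepsilon/\Lambda$ on $[-1,\cos\delta]$.

Let $Z_j:=\sum_{i=0}^j(2i+1)P_i$ be the reproducing kernel of $\Pi_j$, so that $Z_j(1)=\int Z_j(x\cdot y)^2d\mu(y)=(j+1)^2$. Reproduce the polynomial $f(y)Z_m(x\cdot y)W(x\cdot y)$ at $x$ by means of $Z_{N+2m}$. Since $2N+4m\le M-1$, the cubature (3.1) gives
$$f(x)=\sum_{\xi\in\mathcal X}h_\xi W(x\cdot\xi)f(\xi),\qquad h_\xi:=\frac{w_\xi Z_{N+2m}(x\cdot\xi)Z_m(x\cdot\xi)}{(m+1)^2}.$$
By the Cauchy–Schwarz inequality and (3.1), $\sum|h_\xi|\le(N+2m+1)/(m+1)\le\Lambda$. Discarding the nodes at distance more than $\delta$ from $x$ therefore causes an error of at most $\varepsilon\|f\|_\infty$. At most $C(1+N\delta)^2\le CR^2$ nodes remain. $\square$

## 4. Sparse evaluation on the sphere: The sharp order

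Our answer to Problem 1 is the following

**Theorem 4.1.** *There are positive constants $c_0,c,C,N_0$, depending only on $\tau$ and $b$, with the following property. Let $N\ge N_0$, let $\mathcal X$ be a regular grid, and let $4\le R=\ln(1/\varepsilon)\le c_0N$. Then $\mu(\mathcal B_R)\le Ce^{-\sqrt R}$, and at each $x\in\mathcal U\setminus\mathcal B_R$ every formula (1.1) satisfies*
$$|T|\ge c\ln^2(1/\varepsilon),\tag{4.1}$$
*provided that $R\le\sqrt{N/\ln N}$ or $\sum|a_\xi|\le e^{c_0N}$. Conversely, at each $x\in\mathcal U$ there is a formula (1.1) with $|T|\le C\ln^2(1/\varepsilon)$ and $\sum|a_\xi|\le C$.*

*Proof.* By Lemma 3.2, the measure estimate holds and Theorem 2.2 applies with $n=2$ at every $x\in\mathcal U\setminus\mathcal B_R$. Part (a) of that theorem gives (4.1) under the condition on the weights. For large $N$ the nodes are $N^{-3}$-separated, so part (b) gives (4.1) when $R^2\le N/\ln N$. The converse is Proposition 3.1, after decreasing $c_0$ if necessary. $\square$

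**Corollary 4.1.** *In the setting of Theorem 4.1, let $R\le\sqrt{N/\ln N}$ and $x\in\mathcal U\setminus\mathcal B_R$. Suppose that a deterministic algorithm, possibly adaptive and nonlinear, accesses $f\in\Pi_N$ only through its values on $\mathcal X$ and always returns $f(x)$ with error at most $\varepsilon\|f\|_\infty$. Then in the worst case it reads at least $c\ln^2(1/\varepsilon)$ values.*

*Proof.* Let $T$ be the set of nodes read on the input $0$. The output on that input is $0$. If $f|_T=0$, the algorithm runs in exactly the same way, so $|f(x)|\le\varepsilon\|f\|_\infty$. By the Hahn–Banach theorem, (1.1) holds on $T$ with suitable weights. $\square$

**Remark 4.1.** An exceptional set is necessary. On a parallel $\theta=\theta_k$, every $f\in\Pi_N$ is a trigonometric polynomial of degree at most $N$, known at $L\ge M$ equally spaced points. The proof of Proposition 3.1, with Dirichlet kernels in place of the $Z_j$, gives formulas with $O(R)$ nodes there. By Bernstein's inequality such formulas also exist within distance $\varepsilon/(2N)$ of these parallels, hence on a set of measure at least $c\varepsilon$. In particular, (4.1) cannot follow merely from the separation of the nodes and their distance from $x$.

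**Remark 4.2.** The lower bound makes no use of the cubature (3.1). Theorem 2.2 also applies, for example, to uniform grids with spacing comparable to $1/N$ on the torus $\mathbb T^n\subset\mathbb R^{2n}$. The rescaled angles serve as a chart, and the resulting exponent is $n$.

## 5. The matrices of influence

Let $Y\subset\mathbb S^2$ be a set of irregular sampling points, and let $y_\xi$ be a point of $Y$ nearest to $\xi$. In the belt, each iteration of the algorithm in [6, §5] multiplies by a sparse matrix $(v_{\xi,\eta})$. By [6, (4.18)], this matrix has the following property, with $\varepsilon$ equal to twice the needlet accuracy:
$$\Big|f(\xi)-f(y_\xi)-\sum_{\eta\in\mathcal X}v_{\xi,\eta}f(\eta)\Big|\le\varepsilon\|f\|_\infty,\qquad f\in\Pi_N,\ \xi\in\mathcal X\cap\mathcal U.\tag{5.1}$$
No lower bound can hold for every $Y$, since the zero matrix works when $Y\supset\mathcal X$. For most positions of $Y$, however, the count $O(N^2\ln^2(1/\varepsilon))$ of [6] cannot be improved by any choice of kernel or sparsity pattern.

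**Proposition 5.1.** *Let $\mathcal X$ be regular, let $N$ be sufficiently large, and let $4\le R\le\sqrt{N/\ln N}$. Suppose that $Y_0\subset\mathbb S^2$ has at most $bN^2$ points and that every point of $\mathbb S^2$ is within $1/N$ of $Y_0$. Let $Y$ be a uniformly random rotation of $Y_0$. Then, with probability at least $1-Ce^{-\sqrt R}$, every matrix satisfying (5.1) has at least $cN^2\ln^2(1/\varepsilon)$ nonzero entries.*

*Proof.* By enlarging $C$ we may assume that $R$ is large. Let $\mathcal X'$ be the set of nodes with $\pi/3\le\theta\le2\pi/3$. By §3.1, $|\mathcal X'|\ge cN^2$, and each point of $Y$ serves as $y_\xi$ for at most $C$ nodes $\xi\in\mathcal X'$. All these points $y_\xi$ lie in $\mathcal U$.

The expectation of $|Y\cap\mathcal B_R|$ is $|Y_0|\,\mu(\mathcal B_R)\le CN^2e^{-\sqrt R}$. By Markov's inequality, with probability at least $1-Ce^{-\sqrt R}$ we have $y_\xi\notin\mathcal B_R$ for at least half of the nodes $\xi\in\mathcal X'$.

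For such a node, (5.1) is a formula (1.1) at $x=y_\xi$, whose nodes are $\xi$ and the support of the corresponding row. By Theorem 4.1 that row has at least $cR^2-1\ge cR^2/2$ nonzero entries. Summing over these rows completes the proof. $\square$

**Remark 5.1.** Our bounds count samples and matrix entries. They do not limit algorithms that store other functionals of $f$ or share intermediate sums among many evaluation points. The constants have not been optimized, and the proof does not give their sharp dependence on the oversampling. We do not know whether (4.1) holds at most points for every set of $O(N^2)$ nodes.
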